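# Hiding Presence in Generalized Trajectories: a Fourth-Power Law for Uniform Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization replaces a group of $k$ trajectories by a sequence of bounding boxes, whose sides may reveal who is in the group. Nergiz, Atzori, Saygın and Güç proposed random reconstruction, grids and cloaking as remedies. In this paper, we determine how far any remedy can go in a basic model. Each trajectory has $\ell$ points, drawn independently and uniformly from squares of known size. The positions of the squares are known to the adversary but not to the anonymizer. We first show that reconstruction stops hiding presence at length $\Theta(k)$, just as the unmodified boxes do. We then allow the sides to grow by a factor of about $1+\eta$, for $\eta$ between $\mathrm{polylog}/k$ and a small constant. Against an adversary who knows one candidate trajectory, we prove that the greatest length at which every member can be hidden is $k^4\eta^3$, up to logarithmic factors. If the adversary also knows the other members, it is $k^3\eta^2$. Both thresholds exceed the quadratic one known for releasing averages.

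**Keywords.** Spatio-temporal data, k-anonymity, membership inference, lower bounds

## 1 Introduction

Location traces are collected in large numbers and are valuable for planning and research. They are also easy to link to their owners, so they are anonymized before they are shared. In the approach of Nergiz, Atzori, Saygın and Güç [15], trajectories are placed in groups of $k$, and matched points are replaced by their minimum bounding box. The loss of information is measured by the *log cost*, the sum of the logarithms of the side lengths.

Section 6.1 of [15] points out a weakness of this approach. Every side of a minimum bounding box passes through a true point, which matters when presence in the dataset is itself sensitive. Three remedies are suggested there: cloaking the sides, rounding the boxes to a grid, and *reconstruction*, in which random points of the boxes are published in place of the boxes. Reconstruction is the one adopted. The protection given by these remedies is not quantified.

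We ask how long the trajectories can be before presence is disclosed, both for these remedies and for the best possible one. We use the distribution that reconstruction itself suggests: at each instant, the members are independent and uniform in a box. We call such a sequence of boxes a *corridor*. The anonymizer knows its width but not its position, and may exceed its log cost by $\eta$ per coordinate. The adversary knows the corridor and a candidate trajectory. An *outsider* knows nothing more, while an *insider* also knows the other $k-1$ members. Table 1 lists our results.

**Table 1:** Trajectory length at which presence is disclosed in the corridor model. Constant and logarithmic factors are omitted, and $\mathrm{polylog}/k\le\eta\le\eta_0$ for an absolute constant $\eta_0$.

| Release | Adversary | Length | Theorems |
|---|---|---|---|
| Minimum bounding boxes | outsider | $k$ | 4 |
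| Reconstruction of [15] | outsider | $k$ | 4 |
| Boxes rounded to a grid of mesh $\eta$ | outsider | at most $k^2\eta$ | 5 |
| Best possible | insider | $k^3\eta^2$ | 10, 14 |
| Best possible | outsider | $k^4\eta^3$ | 10, 14 |

The last row is the main result. Beyond that length, one explicit test exposes at least one member with constant probability, whatever the anonymizer does. Below it, a simple algorithm hides every member and always releases boxes that contain the true points. The algorithm adds noise to the sides, and uses slightly different noise when the two outermost members nearly tie. This cancels almost all of the influence that one member has on the distribution of the release.

For fixed $\eta$, reconstruction therefore needs groups of size $\Omega(\ell)$, whereas size $\ell^{1/4+o(1)}$ is necessary and sufficient against an outsider.

**Outline of the paper.** Section 2 describes settings in which the question arises, and Section 3 reviews earlier work. The model is defined in Section 4. Section 5 analyzes reconstruction and grids. The lower bounds for arbitrary anonymizers are proved in Section 6, and the matching algorithm is given in Section 7. Section 8 relates the results to other privacy standards, and Section 9 concludes.

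## 2 Motivating Applications

The two adversaries correspond to two situations in data publishing.

### 2.1 Datasets with Sensitive Membership

A dataset may consist of the trips of patients in a study, or of drivers who have filed an insurance claim. An employer may already hold one person's exact trace. The route is then no secret, but learning that it occurs in the dataset reveals something new. This adversary is an outsider.

### 2.2 Pooled Data

When several parties pool their traces for analysis, one contributor may know almost all of a group. It may then try to decide whether a particular person supplied the remaining trace. This adversary is an insider.

## 3 Related Work

### 3.1 $k$-Anonymity and Presence

Protection of presence in generalized tables was formalized in [14]. Publishing synthetic records drawn from group summaries goes back to condensation [3], and was adapted to trajectories in [15]. Aggarwal [2] showed that $k$-anonymity loses utility in high dimension, and Cohen [7] showed that minimal hierarchical generalization can be partly undone. Membership attacks on aggregate location data were demonstrated in [16]. These works do not determine the best protection available at a given log cost.

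### 3.2 Tracing Attacks

Homer et al. [12] detected individuals in published averages, and Sankararaman et al. [18] analyzed the power of such tests. Bun, Ullman and Vadhan [5] and Dwork et al. [9] gave attacks on every sufficiently accurate release of averages. For $k$ Gaussian records and added error $\eta$ per coordinate, the critical dimension is of order $k+k^2\eta^2$; see Haghifam, Smith and Ullman [11].

The closest technique to our lower bound is the score attack of Cai, Wang and Zhang [6], which generalizes these attacks. We take from [6, 9] the idea of correlating the estimation error with a function of the candidate and integrating by parts over a prior. The score attack for continuous parameters assumes that the support of the data does not depend on the parameter. In a corridor, the parameter affects only the support, and the quadratic threshold turns out to be false. Our attack replaces the score by the derivative of a cutoff near the boundary. The width of that cutoff determines the exponent.

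### 3.3 Private Estimation of Boxes

Under differential privacy [8], Lalanne, Garivier and Gribonval [13] study estimation of the support of a one-dimensional uniform distribution. Sadigurschi and Stemmer [17] learn axis-parallel rectangles under arbitrary distributions with a number of samples nearly linear in the dimension. Their goal is small classification error, which is a different requirement from small log cost. To our knowledge, the fourth-power threshold and the algorithm that attains it are new.

## 4 Problem Formulation

### 4.1 Preliminaries and Notation

We consider one group of $k\ge10$ trajectories, sampled at the same $\ell$ instants. A trajectory is a vector of $d=2\ell$ spatial coordinates. Coordinates are real numbers, which corresponds to a very fine grid in [15]. Logarithms are natural, and $z_+=\max(z,0)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

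**Definition 1** (*Corridor*)**.** The corridor at position $\theta\in[-1,1]^d$ is the uniform distribution on $\prod_j[\theta_j,\theta_j+1]$. A group $X=(X_1,\dots,X_k)$ consists of $k$ independent samples from it. A non-member $X'$ is one further independent sample.

We write $U_{ij}=X_{ij}-\theta_j$. These variables are independent and uniform on $[0,1]$. Adding a fixed public route to all the trajectories would change none of the results.

An *anonymizer* $\mathcal M$ is a randomized map from $X$ to a box $\prod_j[y_j,y_j+b_j]$, that is, to one rectangle per instant. It does not receive $\theta$, and its running time is unrestricted. As in [15], a suppressed point counts as a rectangle covering the whole space.

**Definition 2** (*Tight Anonymizer*)**.** An anonymizer is $\eta$-tight if, for every $\theta$, with probability at least $1/2$ its box contains all $k$ trajectories and satisfies
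$$\sum_{j=1}^d\log b_j\le\eta d. \tag{1}$$

The left side of Equation 1 is the spatial log cost of [15], with the width of the corridor as the unit of length. The corridor itself has cost zero.

### 4.2 Problem Definition

The adversary knows $\theta$, sees the release, and holds a candidate trajectory. When the presence of member $i$ is in question, the adversary also has side information $K_i$:

1. For an *outsider*, $K_i$ is empty.
2. For an *insider*, $K_i=(X_{i'})_{i'\ne i}$.

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

**Definition 3** (*Presence Hiding*)**.** An anonymizer is $(\varepsilon,\delta)$-hiding against an adversary if, for all $\theta$ and $i$, the distributions of
$$(X_i,K_i,\mathcal M(X))\qquad\text{and}\qquad(X',K_i,\mathcal M(X))$$
are $(\varepsilon,\delta)$-close.

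This is the usual membership inference experiment [9, 18]. Like the definitions in [4], it makes use of the randomness of the data. Our objective is to find the largest $d$ for which an $\eta$-tight anonymizer can be hiding.

## 5 Leakage of Existing Techniques

### 5.1 Randomized Reconstruction

The method of [15] publishes $k$ independent uniform samples from the minimum bounding box of the group. The next theorem shows that this delays disclosure by at most a constant factor in length.

**Theorem 4.** *(a) Given the reconstruction, an outsider can decide presence with both error probabilities at most $e^{-cd/k}$.*

*(b) Releasing the minimum bounding box itself is $(0,4d/(k+1))$-hiding, even against an insider.*

*Proof.* (a) Let $E_j$ be the event that some published value in coordinate $j$ is at most $\theta_j+1/(2k)$. Its probability $p$ depends only on $k$. With probability at least $1-e^{-1/4}$, we have $\min_iU_{ij}\le1/(4k)$. Given the group, each published value is within $1/(4k)$ of the minimum with probability at least $1/(4k)$. Hence $p\ge(1-e^{-1/4})^2$.

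For a candidate $x$, count the coordinates in which $E_j$ holds and $x_j\le\theta_j+1/(2k)$. For a non-member, each coordinate is counted with probability $p/(2k)$. The event $E_j$ implies that some member has $U_{ij}\le1/(2k)$. By symmetry, each coordinate is therefore counted for a given member with probability at least $p/k$. The coordinates are independent, so the claim follows from Chernoff's bound with threshold $3pd/(4k)$.

(b) Replace $X_i$ by $X'$ in the input, keeping $X_i$ as the candidate. This produces the non-member distribution of Definition 3. The box changes only if $X_i$ or $X'$ is extreme among the $k+1$ trajectories in some coordinate. That event has probability at most $4d/(k+1)$. □

Since the reconstruction can be sampled from the box, both parts apply to both releases.

### 5.2 Rounding to a Grid

**Theorem 5.** *Let $1/k\le\eta\le1$, and round the minimum bounding box outward to a fixed grid of mesh $\eta$. Suppose that the $\theta_j$ are independent and uniform modulo $\eta$. Then every member lies in the released box, while a non-member does so with probability at most $\exp(-d/(8k^2\eta))$.*

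*Proof.* Let $\theta_j+z$ be the first grid line above $\theta_j$, so that $z$ is uniform on $(0,\eta]$. The non-member is excluded if it lies below this line and all members lie above it. This happens independently in each coordinate, with probability
$$\frac1\eta\int_0^\eta z(1-z)^k\,dz\ \ge\ \frac1\eta\int_0^{1/k}\frac z4\,dz=\frac1{8k^2\eta}.\qquad\square$$

## 6 Limits of Any Anonymization

In this section, we first attack any release from which the corridor can be located. We then show that a small log cost is enough to locate it.

### 6.1 Tracing from the Boundary

**Definition 6** (*Accurate Estimate*)**.** A vector $Y\in\mathbb R^d$ is $\alpha$-accurate if $|Y_j-\theta_j|<\alpha$ for at least $d/2$ coordinates.

Fix $1/k\le\alpha\le1/100$, and let $Y$ be any randomized function of $X$. Draw the $\theta_j$ independently from the density $\rho(t)=\cos^2(\pi t/2)$ on $[-1,1]$, a customary prior for the van Trees inequality [10]. It satisfies $\mathbb E|\rho'/\rho|=2$ and $\mathbb E(\rho'/\rho)^2=\pi^2<10$.

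The attack uses a window of width $w$, which determines a scale $\Delta=k^2\alpha^2/w$:
$$\begin{aligned}
\text{outsider:}\quad&w=\frac1{100k^2\alpha},&&\Delta=100k^4\alpha^3;\\
\text{insider:}\quad&w=\frac1{100k},&&\Delta=100k^3\alpha^2.
\end{aligned}$$
In both cases $kw\le1/100$ and $\Delta\ge100k$.

Let $f(t)$ be $t/\alpha$ clipped to $[-1,1]$. Let $\varphi(u)=\min\{1,u/w,(1-u)/w\}$ on $[0,1]$, and $\varphi=0$ elsewhere. For $U$ uniform on $[0,1]$,
$$\mathbb E\varphi'(U)=0,\quad \mathbb E|\varphi'(U)|=2,\quad \mathbb E\varphi'(U)^2=\frac2w,\quad \mathbb E[1-\varphi(U)]=w. \tag{2}$$

The test in Algorithm 1 looks at the coordinates in which the candidate is very close to an edge of the corridor. It checks whether the estimate errs towards that edge.

**Algorithm 1** edgeTrace$(x,K_i,Y,\theta)$

**Require:** A candidate $x$, side information $K_i$, an estimate $Y$, the position $\theta$.
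**Ensure:** A decision on whether to flag $x$ as a member.

1. If the adversary is an outsider, set $m_j=1$ for all $j$.
2. If it is an insider, set $m_j=\prod_{i'\ne i}\varphi(U_{i'j})$ for all $j$.
3. Compute the score $-\sum_j m_j\,f(Y_j-\theta_j)\,\varphi'(x_j-\theta_j)$.
4. Flag $x$ if its score is at least $d/(4k\alpha)$.

**Lemma 7.** *A non-member is flagged with probability at most $\exp(-d/(80\Delta))$.*

*Proof.* Condition on $\theta$, $X$ and $Y$. By Equation 2, the score is a sum of independent centered terms, each bounded by $1/w$ in absolute value and with variance at most $2/w$. The threshold $t=d/(4k\alpha)$ is at most $d/4$. Bernstein's inequality bounds the probability by
$$\exp\Big(-\frac{t^2}{4d/w+2t/(3w)}\Big)\le\exp\Big(-\frac{t^2w}{5d}\Big)=\exp\Big(-\frac d{80\Delta}\Big).\qquad\square$$

**Lemma 8.** *The probability that $Y$ is $\alpha$-accurate and no member is flagged is at most $C\Delta/(kd)$.*

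*Proof.* Put $\Phi_j=\prod_i\varphi(U_{ij})$ and $\Phi_{ij}=\prod_{i'\ne i}\varphi(U_{i'j})$. Write $f_j$ and $f'_j$ for the values of $f$ and $f'$ at $Y_j-\theta_j$. The insider scores of the $k$ members add up to
$$S=-\sum_{j}\sum_i f_j\,\varphi'(U_{ij})\,\Phi_{ij}.$$

Given $X$, the estimate $Y$ is independent of $\theta$. Given both $X$ and $Y$, the $\theta_j$ are therefore independent, and $\theta_j$ has density proportional to $\rho$ on the interval
$$[-1,1]\cap[\max_iX_{ij}-1,\ \min_iX_{ij}].$$
The function $G_j(t)=\rho(t)f(Y_j-t)\prod_i\varphi(X_{ij}-t)$ is Lipschitz and vanishes at both ends of this interval. It follows that the variables
$$V_j=\frac{G_j'(\theta_j)}{\rho(\theta_j)}=\frac{\rho'(\theta_j)}{\rho(\theta_j)}f_j\Phi_j-f'_j\Phi_j-\sum_if_j\,\varphi'(U_{ij})\,\Phi_{ij}$$
are conditionally independent with conditional mean zero. Summing over $j$ gives
$$S\ \ge\ \sum_jf_j'\Phi_j-\Big|\sum_jV_j\Big|-\sum_j\Big|\frac{\rho'(\theta_j)}{\rho(\theta_j)}\Big|. \tag{3}$$

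By Equation 2,
$$\mathbb E\Big(\sum_i|\varphi'(U_{ij})|\Big)^2\le\frac{2k}w+4k^2\le\frac{3k}w. \tag{4}$$
Hence $\mathbb EV_j^2\le3(10+\alpha^{-2}+3k/w)\le Ck/w$, and so $\mathbb E(\sum_jV_j)^2\le Cdk/w$. Also, $\mathbb E(1-\Phi_j)\le kw\le1/100$. We now apply Chebyshev's inequality three times, using $k\alpha^2/w=\Delta/k\ge1$. Except with probability $C\Delta/(kd)$,
$$\Big|\sum_jV_j\Big|\le\frac{0.05\,d}\alpha,\qquad\sum_j(1-\Phi_j)\le0.05\,d,\qquad\sum_j\Big|\frac{\rho'(\theta_j)}{\rho(\theta_j)}\Big|\le3d\le\frac{0.03\,d}\alpha.$$

Suppose that these bounds hold and that $Y$ is $\alpha$-accurate. Then $f'_j=1/\alpha$ in at least half of the coordinates, and $f'_j\ge0$ in the rest. So $\sum_jf'_j\Phi_j\ge0.45\,d/\alpha$, and Equation 3 gives $S\ge0.37\,d/\alpha$. Some member therefore has an insider score above $d/(4k\alpha)$.

The outsider cannot compute the factors $\Phi_{ij}$, but its window is narrow enough to do without them. The argument so far holds for either value of $w$. The sum of the outsider scores differs from $S$ by at most $\sum_jB_j$, where
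$$B_j=\sum_i|\varphi'(U_{ij})|\,(1-\Phi_{ij}).$$
The $B_j$ are independent. By Equation 2, $\mathbb EB_j\le2k^2w=0.02/\alpha$, and by Equation 4, $\mathbb EB_j^2\le3k/w$. Thus $\sum_jB_j\le0.07\,d/\alpha$ except with probability $C\Delta/(kd)$. The outsider scores then add up to at least $0.3\,d/\alpha$, and again some member is flagged. □

### 6.2 From Log Cost to Disclosure

Let $\eta_0=1/25000$. We have not optimized the constants.

**Lemma 9.** *Let $1/k\le\eta\le\eta_0$. For every $\theta$, the lower corner $y$ of the box released by an $\eta$-tight anonymizer is $250\eta$-accurate with probability at least $0.4$.*

*Proof.* The range $R_j=\max_iU_{ij}-\min_iU_{ij}$ has the $\mathrm{Beta}(k-1,2)$ distribution. Therefore
$$\mathbb E\log(1/R_j)=\frac1{k-1}+\frac1k\le3\eta.$$
By Markov's inequality, $\sum_j\log(1/R_j)\le30\eta d$ with probability at least $0.9$. With probability at least $0.4$, this holds together with the event in Definition 2. Assume that both hold.

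Put $e_j=\log(b_j/R_j)+\log(1/R_j)$. Both terms are nonnegative, and $\sum_je_j\le61\eta d$. So $e_j\le122\eta<1$ in at least half of the coordinates. In each of these,
$$0\le\min_iX_{ij}-y_j\le b_j-R_j\le2\log(b_j/R_j),$$
$$0\le\min_iX_{ij}-\theta_j\le1-R_j\le\log(1/R_j).$$
Hence $|y_j-\theta_j|\le2e_j<250\eta$. □

**Theorem 10.** *Let $1/k\le\eta\le\eta_0$, $\varepsilon\le1$ and $\delta\le1/(20k)$. If an $\eta$-tight anonymizer is $(\varepsilon,\delta)$-hiding against an outsider, then*
$$d\le Ck^4\eta^3\log k.$$
*If it is $(\varepsilon,\delta)$-hiding against an insider, then $d\le Ck^3\eta^2\log k$.*

*Proof.* Run Algorithm 1 with $Y=y$ and $\alpha=250\eta$. Suppose that $d\ge C'\Delta\log k$ for a large constant $C'$. By Lemma 7, a non-member is flagged with probability at most $1/(20k)$. By Definition 3, averaged over $\theta$, each member is then flagged with probability at most $(e+1)/(20k)$. So the probability that any member is flagged is below $0.2$. By Lemmas 8 and 9, it is at least $0.3$. This is a contradiction. □

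## 7 Cloaking with Ties

### 7.1 Cloaking Algorithm

The natural way to cloak a side is to add smooth noise to the smallest value in each coordinate. We will see that this is already optimal against an insider, up to logarithmic factors. A member within about $1/k$ of the edge, however, still pulls the release towards that edge.

To do better against an outsider, we let such a member also push the release in the opposite direction. A member near the edge makes it more likely that the two smallest values nearly tie. Algorithm 2 responds to a near tie with noise of positive mean, calibrated so that the two effects cancel.

Let $\varepsilon,\delta,\eta\in(0,1]$, and let $C_0$ be a sufficiently large absolute constant. The constants $C$ below do not depend on $C_0$. Set
$$L=\frac{C_0}\varepsilon\log\frac{kd}\delta,\qquad s=\frac\eta{2L},\qquad \sigma=ks,\qquad n=k-1,\qquad w=\frac1{kns}.$$
Throughout this section we assume $k\eta\ge2L^3$, which is the same as $\sigma\ge L^2$. In particular, $k^{-2}\le w\le2/(k\sigma)\le1/k$.

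The noise has the logistic density $q(z)=1/(4s\cosh^2(z/(2s)))$. Since $q'(z)/q(z)=-\tanh(z/(2s))/s$, we have
$$|q'|\le q/s,\qquad|q''|\le q/s^2,\qquad q(z-a)\le e^{|a|/s}q(z). \tag{5}$$
The larger of two independent samples has density $q(z)(1+\tanh(z/(2s)))=q(z)-sq'(z)$. Its mean is $s$.

**Algorithm 2** plain & tie Cloak$(X)$

**Require:** A group $X$ whose range is at most 1 in each coordinate.
**Ensure:** A box with sides $1+\eta$ that contains the group.

For each coordinate $j$, independently:

1. Let $x_{(1)}\le x_{(2)}$ be the two smallest values in coordinate $j$.
2. Draw $Z_1,Z_2$ independently from $q$, and set $Z=Z_1$.
3. In *tie Cloak* only: if $x_{(2)}-x_{(1)}\le w$, set $Z=\max(Z_1,Z_2)$.
4. Clip $Z$ to $[-\eta/2,\eta/2]$, and set $Y_j=x_{(1)}+Z$.
5. Release the interval $[Y_j-\eta/2,\ Y_j+1+\eta/2]$.

The released interval contains $[x_{(1)},x_{(1)}+1]$. Both versions therefore always contain the group and always satisfy Equation 1. They use $O(kd)$ operations.

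**Example 11.** To see the cancellation, take $k=1000$ and $s=0.05$, so that $w\approx0.00002$. Add to 999 others a member whose distance from the lower edge is above $w$ but well below $0.001$. The minimum falls by about $0.001$ on average. The probability of a near tie rises by about $nw=0.02$, and a near tie raises the noise by $0.05$ on average. The noise thus rises by about $0.001$.

### 7.2 Influence of One Member

We now fix one coordinate and subtract $\theta_j$, so that the members are independent uniform variables $U_1,\dots,U_k$. By symmetry it suffices to consider the first member. Let $A$ be the smallest value, and let $T$ indicate that the two smallest values are within $w$ of each other. Let $A^*$ and $T^*$ be the same quantities for $U_2,\dots,U_k$ alone. Before clipping, the mean effect of a member at $u$ is
$$g(u)=\mathbb E\big[(A+sT)-(A^*+sT^*)\ \big|\ U_1=u\big].$$

**Lemma 12.** *We have $\mathbb ET^*\le1/\sigma$, and $\mathbb E[T\mid U_1=u]\le2/\sigma$ for every $u$. Moreover,*
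$$\int_0^1g(u)^2\,du\le\frac{Cw}{k^2}.$$

*Proof.* First,
$$\mathbb E[A-A^*\mid U_1=u]=-\int_u^1(1-z)^n\,dz=-\frac{(1-u)^k}k. \tag{6}$$

Next, $\Pr(T^*=0)=(1-w)^n$, so $\mathbb ET^*\le nw=1/\sigma$. Given $U_1=u$, there are two ways to have $T=0$. Either all other values exceed $u+w$, or another member is the minimum, at some $a<u-w$, and the remaining $n-1$ values exceed $a+w$. Hence
$$\Pr(T=0\mid U_1=u)=(1-u-w)_+^n+\int_0^{(u-w)_+}n(1-a-w)^{n-1}\,da.$$
Evaluating the integral gives
$$\mathbb E[T-T^*\mid U_1=u]=(1-\max(u,w))^n-(1-u-w)_+^n. \tag{7}$$
This lies in $[0,nw]$, which proves the bound on $\mathbb E[T\mid U_1=u]$. Since $snw=1/k$, Equations 6 and 7 also give $|g(u)|\le1/k$ for all $u$.

For $u\ge w$, the same equations give
$$g(u)=\frac1k\left[\frac1w\int_u^{u+w}(1-z)_+^{k-2}\,dz-(1-u)^k\right].$$
Comparing both terms in the bracket with $(1-u)^{k-2}$, we obtain
$$|g(u)|\le w(1-u)^{k-3}+\frac{2u}k(1-u)^{k-2}.$$
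Therefore $\int g^2\le w/k^2+Cw^2/k+C/k^5$. The claim follows from $k^{-2}\le w\le1/k$. □

Without the tie rule, this integral would be of order $1/k^3$. The rule in effect confines a member's influence to a strip of width $w$ along the edge. Up to a factor of order $L$, this is the strip that the outsider inspects in Algorithm 1.

We next pass from the mean of the release to its whole distribution. It is convenient to analyze a *truncated release*. Let $\tau=L/k$, so that $w\le\tau\le s/L$. Put
$$a=\min(A,\tau),\qquad t=T\cdot\mathbf 1[A\le\tau],$$
and define $a^*,t^*$ from $A^*,T^*$ in the same way. For plain Cloak, put $t=t^*=0$. The truncated release is $a$ plus unclipped noise of density $q-stq'$. It can be coupled with the value $Y_j-\theta_j$ of Algorithm 2 so that the two agree unless $A>\tau$ or $\max(|Z_1|,|Z_2|)>Ls$. These exceptions have total probability at most $5e^{-L}$.

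For one coordinate of the truncated release, let $P_1$ and $Q_1$ be the member and non-member distributions of Definition 3. Write their likelihood ratio as $dP_1/dQ_1=1+r$.

**Lemma 13.** *For tie Cloak against an outsider,*
$$|r|\le\frac CL\qquad\text{and}\qquad\mathbb E_{Q_1}r^2\le\frac{CL^3}{k\sigma^3}.$$
*For plain Cloak against an insider, $|r|\le C/L$ and $\mathbb E_{Q_1}r^2\le C/(k\sigma^2)$.*

*Proof.* Given the group, the truncated release has density $q(y)F_y(a,t)$, where
$$F_y(a,t)=\frac{q(y-a)-st\,q'(y-a)}{q(y)}.$$
Let $K$ be the side information in this coordinate, and define
$$H_y=\mathbb E[F_y(a,t)\mid U_1,K],\qquad\bar H_y=\mathbb E[H_y\mid K],\qquad H_y^*=\mathbb E[F_y(a^*,t^*)\mid K].$$
Given the candidate and $K$, the release has density $q(y)H_y$ under $P_1$ and $q(y)\bar H_y$ under $Q_1$. Thus $r=H_y/\bar H_y-1$.

In both cases we show below that $|H_y-1|\le C/L$. For large $C_0$, this gives $\bar H_y\ge1/2$ and $|r|\le C/L$. It also gives
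$$\mathbb E_{Q_1}r^2\le2\sup_y\mathbb E(H_y-\bar H_y)^2\le2\sup_y\mathbb E(H_y-H_y^*)^2, \tag{8}$$
because $\bar H_y$ is the function of $K$ closest to $H_y$ in mean square.

*Insider.* Here $H_y=q(y-a)/q(y)$ and $H^*_y=q(y-a^*)/q(y)$. By Equation 5,
$$|H_y-1|\le\frac{3\tau}s\le\frac3L,\qquad|H_y-H_y^*|\le\frac{3(A^*-U_1)_+}s.$$
We have $\mathbb E(A^*-U_1)_+^2=\mathbb E(A^*)^3/3\le2/k^3$. Equation 8 now gives the bound $C/(k^3s^2)=C/(k\sigma^2)$.

*Outsider.* By Taylor's theorem and Equation 5,
$$\left|F_y(a,t)-1+\frac{q'(y)}{q(y)}(a+st)\right|\le3\left(\frac{\tau^2}{s^2}+\frac{t\tau}s\right), \tag{9}$$
and likewise for $(a^*,t^*)$. Recall that $\tau/s=L/\sigma$. By Lemma 12, the right side of Equation 9 has expectation at most $CL^2/\sigma^2$ given $U_1=u$, with or without stars. The same lemma gives $\mathbb E[a+st\mid U_1=u]\le s(L+2)/\sigma$. Hence $|H_y-1|\le CL/\sigma\le C/L$.

If $u>\tau+w$, the first member changes neither $a$ nor $t$, so $H_y=H_y^*$.

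Suppose instead that $u\le\tau+w\le2\tau$. Whenever $A^*\le\tau$, truncation has no effect, and
$$(a+st)-(a^*+st^*)=(A+sT)-(A^*+sT^*).$$
Otherwise the two sides differ by at most 4. This happens with probability $(1-\tau)^n\le e^{-L/2}\le k^{-2}$. Equation 9 therefore gives
$$|H_y-H_y^*|\le\frac{|g(u)|}s+\frac4{k^2s}+\frac{CL^2}{\sigma^2}\le\frac{|g(u)|}s+\frac{CL^2}{\sigma^2}.$$
We square this, integrate over $u\le2\tau$, and apply Lemma 12:
$$\mathbb E(H_y-H_y^*)^2\le\frac{Cw}{\sigma^2}+\frac{CL^5}{k\sigma^4}\le\frac{CL^3}{k\sigma^3}.$$
The last step uses $w\le2/(k\sigma)$ and $\sigma\ge L^2$. Equation 8 completes the proof. □

### 7.3 Protection of Whole Trajectories

**Theorem 14.** *Let $\varepsilon,\delta,\eta\in(0,1]$ and $L=C_0\varepsilon^{-1}\log(kd/\delta)$, and suppose that $k\eta\ge2L^3$. Both versions of Algorithm 2 are $\eta$-tight. Tie Cloak is $(\varepsilon,\delta)$-hiding against an outsider if*
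$$d\le\frac{k^4\eta^3}{8L^8}.$$
*Plain Cloak is $(\varepsilon,\delta)$-hiding against an insider if $d\le k^3\eta^2/(4L^4)$.*

*Proof.* Tightness was shown in Section 7.1. The two conditions on $d$ can be written as $d\le k\sigma^3/L^5$ and $d\le k\sigma^2/L^2$. In either case, Lemma 13 gives
$$|r|\le\frac CL,\qquad\mathbb E_{Q_1}r^2\le\frac C{L^2d}.$$

We combine the coordinates by bounding moments of the likelihood ratio, as in [1]. For $h\in\{L+1,-L\}$, Taylor's theorem gives $(1+r)^h\le1+hr+CL^2r^2$. Since $\mathbb E_{Q_1}r=0$, it follows that $\mathbb E_{Q_1}(1+r)^h\le1+C/d$.

For the full truncated release, the member and non-member distributions $P$ and $Q$ are products over the coordinates. Their likelihood ratio $\Lambda$ therefore satisfies $\mathbb E_Q\Lambda^h\le C$ for both values of $h$. By Markov's inequality,
$$P(\Lambda>e^\varepsilon)\le e^{-\varepsilon L}\,\mathbb E_Q\Lambda^{L+1}\le Ce^{-\varepsilon L},$$
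$$Q(\Lambda<e^{-\varepsilon})\le e^{-\varepsilon L}\,\mathbb E_Q\Lambda^{-L}\le Ce^{-\varepsilon L}.$$
Hence $P$ and $Q$ are $(\varepsilon,Ce^{-\varepsilon L})$-close.

Returning to the actual release changes each distribution by at most $5de^{-L}$ in total variation. The actual distributions are thus $(\varepsilon,\delta')$-close with
$$\delta'=Ce^{-\varepsilon L}+5(1+e)de^{-L}.$$
For sufficiently large $C_0$, this is at most $\delta$. □

**Corollary 15.** *Fix $0<\eta\le\eta_0$ and $0<\varepsilon\le1$, and let $\ell\to\infty$. Consider the least $k\ge1/\eta$ for which an $\eta$-tight, $(\varepsilon,\ell^{-2})$-hiding anonymizer for corridors exists. It is $\ell^{1/4+o(1)}$ against an outsider and $\ell^{1/3+o(1)}$ against an insider.*

*Proof.* Theorem 14 gives the upper bounds. For large $\ell$ and $k\le\ell$, we have $\ell^{-2}\le1/(20k)$, so Theorem 10 gives the lower bounds. □

## 8 Extension to Other Privacy Standards

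The results carry over to the other forms of release discussed above.

- **Trajectory $k$-anonymity.** Publishing $k$ copies of the output of Algorithm 2 gives a $k$-anonymization in the sense of [15], since each rectangle contains the corresponding point of every member.
- **Atomic trajectories.** Definition 3 is preserved by any further processing of the release. Reconstruction can therefore be applied after Algorithm 2 with the same guarantee. In the other direction, Lemmas 7 and 8 make no assumption on the form of the release. They apply to any synthetic dataset from which an accurate estimate of $\theta$ can be computed.
- **Differential privacy.** An anonymizer that is $(\varepsilon,\delta)$-differentially private [8] under replacement of one trajectory is $(\varepsilon,\delta)$-hiding against an insider. To see this, condition on $X$ and $X'$, and replace $X_i$ by $X'$ in the input. Under the hypotheses of Theorem 10, such an anonymizer can be $\eta$-tight only if $d\le Ck^3\eta^2\log k$. It cannot reach the fourth-power length.

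## 9 Conclusions and Future Work

We have determined, up to logarithmic factors, how long generalized trajectories from a uniform corridor can be while the presence of every member stays hidden. Reconstruction improves on minimum bounding boxes by at most a constant factor. With a small fixed enlargement of the boxes, the best possible length is cubic in $k$ against an insider and quartic against an outsider.

The lower bounds hold for every class of populations that includes the corridors. The guarantees for Algorithm 2 are more restricted. They assume a fixed group, independent uniform coordinates, a known width, and positions precise enough to detect near ties. They are also asymptotic, with large logarithmic factors, and we have not evaluated the algorithm on real traces.

Several questions remain open. One is the threshold for an adversary who knows some, but not all, of the other members. Another is how much protection survives when the groups are chosen from the data, or when a member's positions within the corridor are correlated over time.

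## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS'16*, 2016.

[2] C. C. Aggarwal. On k-anonymity and the curse of dimensionality. In *VLDB'05*, 2005.

[3] C. C. Aggarwal and P. S. Yu. A condensation approach to privacy preserving data mining. In *EDBT'04*, pages 183–199, 2004.

[4] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS'13*, 2013.

[5] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC'14*, 2014.

[6] T. T. Cai, Y. Wang, and L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

[7] A. Cohen. Attacks on deidentification's defenses. In *USENIX Security Symposium*, 2022.

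[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC'06*, 2006.

[9] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS'15*, 2015.

[10] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[11] M. Haghifam, A. Smith, and J. Ullman. The sample complexity of membership inference and privacy auditing. arXiv:2508.19458.

[12] N. Homer et al. Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genetics*, 4(8), 2008.

[13] C. Lalanne, A. Garivier, and R. Gribonval. On the statistical complexity of estimation and testing under privacy constraints. arXiv:2210.02215.

[14] M. E. Nergiz, M. Atzori, and C. Clifton. Hiding the presence of individuals from shared databases. In *SIGMOD'07*, 2007.

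[15] M. E. Nergiz, M. Atzori, Y. Saygın, and B. Güç. Towards trajectory anonymization: a generalization-based approach. *Transactions on Data Privacy*, 2:47–75, 2009.

[16] A. Pyrgelis, C. Troncoso, and E. De Cristofaro. Knock knock, who's there? Membership inference on aggregate location data. In *NDSS'18*, 2018.

[17] M. Sadigurschi and U. Stemmer. On the sample complexity of privately learning axis-aligned rectangles. arXiv:2107.11526.

[18] S. Sankararaman, G. Obozinski, M. I. Jordan, and E. Halperin. Genomic privacy and limits of individual detection in a pool. *Nature Genetics*, 41:965–967, 2009.
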